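# EXACT STEPSIZE THRESHOLDS FOR SCALED STOCHASTIC GRADIENT METHODS ON SEMIALGEBRAIC COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas and Tsitsiklis proved that in a stochastic gradient method with square summable stepsizes $\gamma_t$, the cost tends to $-\infty$, or else it converges and the gradient tends to zero. Their theorem allows unbounded iterates and history-dependent scaling. We ask how far the stepsize condition can be relaxed when the cost is semialgebraic with Lipschitz gradient and the noise satisfies moment bounds of all orders. For nonincreasing, vanishing, nonsummable stepsizes, the conclusion holds for all such problems and all gradient-related directions if and only if $\sqrt t\,\gamma_t\to0$. If $\gamma_t=t^{-a}$ with $0<a\le1$, and the direction may differ from steepest descent by a relative amount of order $t^{-b}$, the exact condition is $a+b>1/2$. In particular, the unscaled method tolerates every $a\in(0,1]$, with no boundedness assumption. Necessity follows from an explicit real analytic example in four variables, on which a diagonally scaled method fails with probability 1.

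**Key words.** stochastic gradient methods, diagonal scaling, counterexamples, semialgebraic functions, Lipschitz selections

**AMS subject classifications.** 62L20, 90C30, 14P10

## 1. Introduction.

Let $f:\Re^n\to\Re$ be a differentiable cost function with

$$\|\nabla f(x)-\nabla f(\bar x)\|\le L\|x-\bar x\|\qquad\forall\ x,\bar x\in\Re^n.\tag{1.1}$$

We study its minimization by the iteration

$$x_{t+1}=x_t+\gamma_t(s_t+w_t),\qquad t=1,2,\dots,\tag{1.2}$$

in which $x_t$ and $s_t$ are adapted to a filtration $\mathcal F_t$, and

(a) the stepsizes $\gamma_t>0$ are deterministic, tend to zero, and have infinite sum;

(b) the directions are gradient-related: for some constants $0<c_1\le c_2$,

$$\nabla f(x_t)'s_t\le-c_1\|\nabla f(x_t)\|^2,\qquad\|s_t\|\le c_2\|\nabla f(x_t)\|;\tag{1.3}$$

(c) for every $q\ge2$ there is a constant $A_q$ such that

$$E[w_t\mid\mathcal F_t]=0,\qquad E[\|w_t\|^q\mid\mathcal F_t]\le A_q\big(1+\|\nabla f(x_t)\|\big)^q.\tag{1.4}$$

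The property of interest is the following.

**(GC)** With probability 1, one of two things happens: $f(x_t)\to-\infty$, or $f(x_t)$ has a finite limit and $\nabla f(x_t)\to0$.

Bertsekas and Tsitsiklis [BeT00] established (GC) when $\sum_t\gamma_t^2<\infty$, using only $q=2$ and a weaker bound on $\|s_t\|$. They stressed two advantages over the ODE approach: nothing is assumed to be bounded, and $s_t$ may involve a diagonal scaling that depends on the whole past. We determine what these advantages cost in terms of the stepsize when $f$ is *semialgebraic*, that is, when its graph is a finite union of sets defined by finitely many polynomial equations and inequalities.

To measure the amount of scaling, we use deterministic numbers $\theta_t$ with

$$\|s_t+\nabla f(x_t)\|\le\theta_t\|\nabla f(x_t)\|.\tag{1.5}$$

We construct a nonnegative semialgebraic cost on which a diagonally scaled method violates (GC) whenever $\gamma_t$ and $\theta_t$ are nonincreasing and $\sqrt t\,\gamma_t\theta_t\not\to0$. Thus the stepsize $c/\sqrt t$ can fail, however small $c$ is and however narrow the fixed interval around 1 that contains the scaling factors. Conversely, for semialgebraic $f$ satisfying (1.1), and under (a)–(c), we prove (GC) in two cases:

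- $\sqrt t\,\gamma_t\to0$;
- $\gamma_t=O(t^{-a})$ and $\theta_t=O(t^{-b})$, with $a>0$, $b\ge0$, and $a+b>1/2$.

The earlier work closest to these results is of three kinds.

(1) *Descent arguments.* These go back to Poljak and Tsypkin [PoT73] and include [BeT00], [LHL19], and [LiM22]. They can dispense with bounded iterates. For persistent noise, however, the almost sure convergence theorems of this kind that we know require square summable stepsizes, or more.

(2) *Differential equations and inclusions* [Ben99], [BHS05]. A semialgebraic function has finitely many critical values, so on bounded trajectories this approach handles all directions (1.3) and all stepsizes $t^{-a}$, $0<a\le1$. For the unscaled method, Mertikopoulos et al. [MHK20] and Jin et al. [JCQ25] go beyond square summability without assuming bounded iterates. The former assume bounded sublevel sets and boundedness of $\{x:\|\nabla f(x)\|\le\epsilon\}$ for some $\epsilon>0$. The latter assume that $f$ is coercive and is bounded on such a set. We assume neither, and our trajectories may escape to infinity. On semialgebraic costs, then, unboundedness alone and scaling alone are each compatible with every exponent $a\in(0,1]$. Together they force $a>1/2$.

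(3) *Metric stratifications.* Lipschitz vector fields on singular sets originate with Mostowski [Mos85] and Parusiński [Par94]. Lai and Song [LaS25] use Lipschitz stratifications to analyze bounded subgradient sequences; see also [ChS26]. We need estimates that are uniform over all locations and scales, and we obtain them from a selection theorem of Fefferman and Shvartsman [FeS18].

Our example converts unbiased noise into directed motion. This principle is familiar from Brownian motors [Rei02], and Damian, Ma, and Lee [DML21] give an example of noise-driven cycling in a stochastic gradient method. The mechanism differs from that of the counterexamples to Adam in [RKK18], where the scaling is correlated with the current sample. Ours is fixed before the sample is drawn.

Section 2 contains the example. Section 3 proves a deterministic descent inequality for errors that partly cancel. Section 4 derives the convergence results, and section 5 returns to the example to state the exact thresholds. Throughout, $\tau_t=\sum_{i<t}\gamma_i$, a prime denotes transposition, and a dot denotes differentiation in one variable.

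## 2. A scaled incremental gradient method that fails.

On $\Re^4$ we use the orthonormal coordinates

$$u=\frac{x^{(1)}+x^{(2)}}{\sqrt2},\quad y=\frac{x^{(1)}-x^{(2)}}{\sqrt2},\quad v=\frac{x^{(3)}+x^{(4)}}{\sqrt2},\quad z=\frac{x^{(3)}-x^{(4)}}{\sqrt2}.$$

For $0<\kappa\le1$, let

$$\phi(u,v)=\frac{\kappa u}{\sqrt{1+u^2+m(v)^2}},\qquad m(v)=v+\sqrt{1+v^2},$$

$$f_{\pm1}(x)=\phi(u,v)+\frac{(y\mp1)^2+(z\mp1)^2}{2},\qquad f=\frac{f_1+f_{-1}}2.\tag{2.1}$$

The function $f$ is nonnegative, semialgebraic, and real analytic, and each of its derivatives of order at least two is bounded. Given independent uniform signs $\varepsilon_t$, consider the method

$$x_{t+1}=x_t-\gamma_tD_t\nabla f_{\varepsilon_t}(x_t),\tag{2.2}$$

where $D_t$ is a diagonal matrix determined by $\varepsilon_1,\dots,\varepsilon_{t-1}$, with $\|D_t-I\|\le\theta_t\le1/2$. This is (1.2) with $s_t=-D_t\nabla f(x_t)$ and $\|w_t\|\le3$. Conditions (1.3)–(1.5) hold with $c_1=1/2$ and $c_2=3/2$.

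**PROPOSITION 1.** *Let $\gamma_t$ and $\theta_t\le1/2$ be positive and nonincreasing, with $\gamma_t\to0$. Suppose that $\sqrt t\,\gamma_t\theta_t\ge c>0$ for infinitely many $t$, and let $\kappa\le\min\{1,10^{-9}c^2\}$. For every $x_1\in\Re^4$, the matrices $D_t$ can be chosen so that*

$$\limsup_{t\to\infty}\|\nabla f(x_t)\|\ge\kappa/6\qquad\text{with probability 1.}$$

As $u$ increases, $\phi$ rises from $-\kappa$ to $\kappa$. It does so abruptly when $v\le0$ and gently when $v$ is large. The noise keeps $y$ and $z$ fluctuating, and the scaling turns these fluctuations into a small controllable velocity in the $(u,v)$ plane. We repeatedly steer the iterate up the gentle side and down the abrupt one.

*Proof.* With $\rho^2=1+u^2+m^2$, we have $\phi_u=\kappa(1+m^2)/\rho^3$ and $\phi_v=-\kappa um\dot m/\rho^3$, where $\dot m=m/\sqrt{1+v^2}\in(0,2)$. Hence

$$0<\phi_u\le\frac{\kappa}{\max\{1,|u|,v\}},\qquad|\phi_v|\le\frac{\kappa}{\max\{1,|u|,|v|\}}.\tag{2.3}$$

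Take $D_t=\mathrm{diag}(1+d_t,1-d_t,1+e_t,1-e_t)$ with $|d_t|,|e_t|\le\theta_t$. Then

$$u_{t+1}=u_t-\gamma_t\big(\phi_u+d_t(y_t-\varepsilon_t)\big),\qquad y_{t+1}=y_t-\gamma_t(y_t-\varepsilon_t+d_t\phi_u),\tag{2.4}$$

and the same equations hold for $(v,z,e,\phi_v)$. Since $|y_{t+1}|\le|1-\gamma_t||y_t|+2\gamma_t$, and likewise for $z$, there is a deterministic $B\ge2$ bounding all $|y_t|$ and $|z_t|$, whatever the scaling. Each step therefore changes $u$ and $v$ by at most $2B\gamma_t$.

To each $T$ with $\sqrt T\gamma_T\theta_T\ge c$ we attach the numbers

$$\Gamma=\gamma_T,\quad\theta=\theta_T,\quad\nu=\frac{\theta\sqrt\Gamma}{100},\quad S=\frac{T\Gamma}2,\quad R=\frac{\nu S}{50}.$$

We have $\nu^2S\ge c^2/(2\cdot10^4)\ge10^4\kappa$. Consequently $S$ and $R$ tend to infinity with $T$, and

$$2\kappa/R\le\nu,\qquad2S\kappa/R\le R/2.\tag{2.5}$$

Choose such times $T_0<T_1<\cdots$ with $2B\gamma_{T_k}\le2^{-k}$. For $k\ge1$, require also that $T_k\ge2T_{k-1}$ and that the numbers attached to $T_k$ satisfy

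$$S\ge1,\qquad R\ge10\big(\|x_1\|+2B\tau_{T_{k-1}}+B+1\big).$$

Fix $k\ge1$ and use these numbers. The $k$th *window* consists of the times $t\ge T_{k-1}$ with $\tau_t-\tau_{T_{k-1}}<S$. All of them precede $T_k$, so $\gamma_t\ge\Gamma$ and $\theta_t\ge\theta$ in the window. Its stepsizes sum to a number in $[S,2S]$. At its start $|u|,|v|\le R/10$, and each of its steps changes $u$ and $v$ by at most $1\le R/10$.

To *push $u$ in direction* $\sigma\in\{-1,1\}$ means to set $d_t=-\sigma\theta\,\mathrm{sgn}(y_t)$ and $e_t=0$. Pushing $v$ is defined symmetrically. While the window lasts, we execute the following phases in order:

1. push $u$ down until $u\le-2R$;
2. push $v$ up until $v\ge2R$;
3. push $u$ up until $u\ge2R$;
4. push $v$ down until $v\le-2R$;
5. push $u$ down until $u\le-2R$.

At all other times, $D_t=I$.

We first estimate the effect of a push. Let

$$U(y)=\sqrt{\Gamma+y^2},\qquad\Delta_\gamma(y)=\frac{U(y+\gamma)+U(y-\gamma)}2-U(y)\ge0,$$

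and put $V_t=\sigma u_t+(\theta/2)U(y_t)$. Since $U$ is 1-Lipschitz, (2.4) shows that while $u$ is pushed,

$$V_{t+1}-V_t\ge\frac\theta2\big(\gamma_t|y_t|+\Delta_{\gamma_t}(y_t)\big)-\gamma_t\Big(\sigma\phi_u+\frac{\theta^2}2|\phi_u|\Big)+\xi_t,$$

where

$$\xi_t=\varepsilon_t\Big(\frac\theta4\big(U(y_t+\gamma_t)-U(y_t-\gamma_t)\big)-\gamma_t\theta\,\mathrm{sgn}(y_t)\Big).$$

This is a martingale difference with $|\xi_t|\le2\theta\gamma_t$.

The function $\gamma\mapsto\Delta_\gamma(y)$ is convex and vanishes at 0. Also, $\ddot U\ge5^{-3/2}\Gamma^{-1/2}$ on $[-2\sqrt\Gamma,2\sqrt\Gamma]$. For $|y|\le\sqrt\Gamma$, it follows that

$$\Delta_{\gamma_t}(y)\ge(\gamma_t/\Gamma)\Delta_\Gamma(y)\ge\gamma_t\sqrt\Gamma/25.$$

Thus $(\theta/2)(\gamma_t|y|+\Delta_{\gamma_t}(y))\ge2\nu\gamma_t$ for every $y$. By (2.5),

$$V_{t+1}-V_t\ge\nu\gamma_t+\xi_t\qquad\text{whenever }\sigma\phi_u\le\kappa/R.\tag{2.6}$$

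The analogous statement holds when $v$ is pushed. Set $\xi_t=0$ when neither is pushed.

By Doob's inequality, the probability that a partial sum of the $\xi_t$ over the window exceeds $R/4$ in absolute value is at most

$$128\,\theta^2S\gamma_{T_{k-1}}/R^2\le32\gamma_{T_{k-1}}/\kappa.$$

These bounds are summable in $k$. With probability 1, only finitely many windows are exceptional in this sense. Consider any other window.

By (2.3) and (2.5), a coordinate that is not being pushed moves a total of at most $R/2$ during steps that start with its absolute value at least $R$. In phase 1, therefore, $|v|<2R$. In each later phase, the coordinate that is not pushed starts with absolute value in $[2R,2.1R]$, keeps its sign, and stays in $[R,3R]$ in absolute value.

The condition in (2.6) consequently holds in every phase. In phases 1 and 5 we have $\sigma\phi_u<0$, in phases 2 and 4 we have $|u|\ge R$, and in phase 3 we have $v\ge R$. Summing (2.6) over any initial part of a phase gives

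$$\nu\sum\gamma_t\le3R+2.1R+(B+1)+R/2\le6R.$$

Since $30R/\nu<S$, all five phases end within the window.

During phase 5, $v\le-R$, so $m(v)\le1$. Meanwhile $u$ passes from above $R$ to below $-2R$ in steps of length at most 1. At some time $|u|\le1$, and then $\|\nabla f\|\ge\phi_u\ge3^{-3/2}\kappa\ge\kappa/6$. ∎

## 3. Deterministic gradient methods with cancelling errors.

In this section $f$ is continuously differentiable and semialgebraic; condition (1.1) is not needed. A family of sets or functions is called semialgebraic if it is semialgebraic jointly with its parameter. We use the following published results.

(S1) *Basic properties* [BCR98], [Dri98]. Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. The members of a semialgebraic family have a bounded number of connected components. In a semialgebraic family of functions of one variable, each domain splits into a bounded number of points and open intervals on which the function is $C^1$ and monotone. A semialgebraic function on a half-line grows at most polynomially at infinity. Every semialgebraic set is a finite union of $C^1$ submanifolds, each semialgebraically diffeomorphic to a cube $(0,1)^k$.

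(S2) *Limits* [Bro92], [LiS04]. A Hausdorff limit of members of a uniformly bounded semialgebraic family of nonempty compact sets is semialgebraic.

(S3) *Selections* [FeS18, Theorem 1.1]. Let $F$ map a metric space to nonempty compact convex subsets of $\Re^n$. If its restriction to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection, then $F$ has a $C_n\lambda$-Lipschitz selection, where $C_n$ depends only on $n$.

**LEMMA 1.** *Let $\psi_\pi:I_\pi\to\Re$, $I_\pi\subset\Re$, be a semialgebraic family. There is a constant $C$ such that for every $\pi$ and $\lambda>0$, all $u\in I_\pi$ outside a set of measure at most $C/\lambda$ are interior points at which $\psi_\pi$ is differentiable and $|\dot\psi_\pi(u)|\le\lambda|\psi_\pi(u)|$.*

*Proof.* Apart from finitely many points, the exceptional set is the open set where $\psi_\pi$ is locally $C^1$, is nonzero, and satisfies $|\dot\psi_\pi/\psi_\pi|>\lambda$. The number of its components is bounded independently of $\pi$ and $\lambda$. If $u$ and $\bar u$ lie in one component, the larger of $|\psi_\pi(u)/\psi_\pi(\bar u)|$ and its reciprocal is at least $e^{\lambda|u-\bar u|}$.

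Let $\Psi(\ell)$ be the infimum of this larger ratio over all such $\pi,\lambda,u,\bar u$ with $\lambda|u-\bar u|=\ell$. The function $\Psi$ is semialgebraic and $\Psi(\ell)\ge e^\ell$, so its domain is bounded. Hence every component has length $O(1/\lambda)$, uniformly. ∎

The next lemma is a form of the known finiteness of the set of generalized critical values [KOS00].

**LEMMA 2.** *There is a constant $C$ such that, for every $\epsilon>0$, the set*

$$Z_\epsilon=\{f(x):(1+\|x\|)\|\nabla f(x)\|<\epsilon\}$$

*is a finite union of points and intervals of total length at most $C\epsilon$.*

*Proof.* For $v\in Z_\epsilon$, select a corresponding point $x_\epsilon(v)$, semialgebraically in $(\epsilon,v)$. Apply Lemma 1 to its coordinates. Outside a set of measure $C\epsilon$ we would have $\|\dot x_\epsilon\|\le\|x_\epsilon\|/\epsilon$, and hence $1=\nabla f(x_\epsilon)'\dot x_\epsilon<1$. So the exceptional set is all of $Z_\epsilon$. ∎

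A *rescaling* of $f$ is a function

$$P(y)=\frac{f(\bar x+\rho y)-f(\bar x)}{D},\qquad\bar x\in\Re^n,\quad\rho,D>0.$$

The rescalings form a semialgebraic family. Let $\mathcal B=\{y:\|y\|\le6\}$ and

$$G_P=\{(y,P(y)):y\in\mathcal B,\ |P(y)|\le3\}.$$

This is a compact set containing the origin. Limits of such graphs can be singular and can have vertical parts. Nevertheless, their generic tangent vectors come from Lipschitz vector fields.

**LEMMA 3.** *Every sequence of rescalings has a subsequence $P_m$ for which $G_{P_m}$ has a Hausdorff limit $G$ of the following form. The set $G$ is a finite union of pieces, each contained in a $C^1$ submanifold of $\Re^{n+1}$. If $(z,p)$ belongs to a piece and $(\xi,\eta)\in\Re^n\times\Re$ is tangent to its submanifold at $(z,p)$, then there are $\lambda>0$ and $\lambda$-Lipschitz maps $v_m:\mathcal B\to\Re^n$ such that*

$$v_m(z)\to\xi,\qquad|\nabla P_m(y)'v_m(y)-\eta|\le\lambda|P_m(y)-p|+o(1),\tag{3.1}$$

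*uniformly over $y\in\mathcal B$.*

*Proof.* Given a rescaling $P$, a point $z\in\mathcal B$, a vector $\xi$, and $\lambda>0$, define compact convex sets

$$F(y)=\big\{v:\|v-\xi\|\le\lambda\|y-z\|,\ \ |\nabla P(y)'v-\nabla P(z)'\xi|\le\lambda|P(y)-P(z)|\big\}.$$

Call $(z,\xi)$ *$\lambda$-admissible* if for all $y_1,\dots,y_{2^n}\in\mathcal B$ there are $v_i\in F(y_i)$ with $\|v_i-v_j\|\le\lambda\|y_i-y_j\|$ for all $i,j$. This is a semialgebraic condition. It implies that $(z,\xi/\bar\lambda)$ is 1-admissible for every $\bar\lambda\ge\lambda$.

Let $c_P:(0,1)\to\mathcal B$ be a semialgebraic family of curves, not necessarily continuous. We claim that, with $C$ independent of $P$ and $\lambda$,

$$(c_P(u),\dot c_P(u))\text{ is }\lambda\text{-admissible outside a set of measure }C/\lambda.\tag{3.2}$$

Indeed, on the set where $c_P$ is differentiable and admissibility fails, select violating points $y_i(u)$, semialgebraically in $(P,\lambda,u)$. Apply Lemma 1 to the coordinates of $y_i-y_j$ and $y_i-c_P$, and to $P(y_i)-P(c_P)$. At any $u$ outside the exceptional sets, the vectors $v_i=\dot y_i(u)$ would satisfy all the required inequalities, contrary to the choice of the $y_i(u)$. This proves (3.2).

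Let $A_P$ be the set of tuples $(z,P(z),\xi,\nabla P(z)'\xi)$ such that $(z,P(z))\in G_P$, the pair $(z,\xi)$ is 1-admissible, and $\|(\xi,\nabla P(z)'\xi)\|\le1$. It is nonempty because $\xi=0$ is admissible. Pass to a subsequence along which $G_{P_m}$ and the closure of $A_{P_m}$ have Hausdorff limits $G$ and $A$. Both are semialgebraic by (S2). For $\zeta\in G$, let

$$\mathcal E(\zeta)=\mathrm{span}\{(\xi,\eta):(\zeta,\xi,\eta)\in A\}.$$

Approximating a point of $A$ by points of $A_{P_m}$ and applying (S3) gives maps satisfying (3.1). Property (3.1) is preserved under linear combinations, with a different $\lambda$, so every vector in $\mathcal E(\zeta)$ has it.

We show next that every semialgebraic $C^1$ curve $\zeta:(0,1)\to G$ satisfies

$$\dot\zeta(u)\in\mathcal E(\zeta(u))\qquad\text{for some }u.\tag{3.3}$$

Select a nearest point $\zeta_P(u)\in G_P$ to $\zeta(u)$, semialgebraically in $(P,u)$. Then $\zeta_{P_m}\to\zeta$ uniformly. Each coordinate of $\zeta_{P_m}-\zeta$ has a bounded number of monotone $C^1$ pieces, so $\int_0^1\|\dot\zeta_{P_m}-\dot\zeta\|\,du\to0$. Along a further subsequence, the derivatives converge almost everywhere.

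Apply (3.2) to the first $n$ coordinates of $\zeta_P$, with $\lambda=2C$. The points $u$ at which admissibility holds for infinitely many $m$ in this subsequence form a set of measure at least $1/2$. Choose one where the derivatives converge. For large $\bar\lambda$ we obtain $(\zeta(u),\dot\zeta(u)/\bar\lambda)\in A$, proving (3.3).

Finally, decompose $G$ into submanifolds parametrized by semialgebraic diffeomorphisms $\varphi$ from cubes $(0,1)^k$. By (3.3), the semialgebraic set where $\partial_i\varphi\notin\mathcal E(\varphi)$ contains no segment parallel to the $i$th axis, so it has dimension less than $k$. Outside these sets, the tangent space lies in $\mathcal E$, and the corresponding points form a piece. Repeat the construction on what remains. The dimension drops each time, so the process ends. ∎

We can now prove the descent inequality. The usual estimate adds a second-order term for each step. Here the increase in cost is bounded by an arbitrarily small power of the elapsed time, provided the errors cancel at nearly the square root rate.

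**PROPOSITION 2.** *Let $f$ be continuously differentiable and semialgebraic, let $0<\beta<1$, and put $\alpha=(1+\beta)/2$. There is a constant $C$, depending only on $f$ and $\beta$, with the following property. Suppose that $N\ge2$, $K>0$, and*

$$x_{t+1}=x_t+\gamma_t(-\nabla f(x_t)+w_t),\qquad\gamma_t>0,\quad1\le t<N,$$

*where*

$$\Big\|\sum_{t=i}^{j-1}\gamma_tw_t\Big\|\le K(\tau_j-\tau_i)^\alpha,\qquad1\le i<j\le N,\tag{3.4}$$

$$\|x_{t+1}-x_t\|\le K\gamma_t^\alpha,\qquad|f(x_{t+1})-f(x_t)|\le K^2\gamma_t^\beta,\qquad1\le t<N.\tag{3.5}$$

*Then, for $1\le i<j\le N$,*

$$f(x_j)-f(x_i)+\frac{\|x_j-x_i\|^2}{2(\tau_j-\tau_i)}\le CK^2(\tau_j-\tau_i)^\beta.\tag{3.6}$$

*Proof.* For a given trajectory, let $M$ be the maximum over $i<j$ of the left side of (3.6) divided by $(\tau_j-\tau_i)^\beta$. Suppose there is a sequence of trajectories, indexed by $m$, with $M/K^2\to\infty$. We omit the index $m$ where possible.

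*Normalization.* Take a maximizing pair $i<j$, and set

$$T=\tau_j-\tau_i,\qquad D=\max\{MT^\beta,\ f(x_i)-f(x_j)\},\qquad\rho=\sqrt{TD}.$$

Let $P$ be the rescaling with these parameters and $\bar x=x_i$. At the grid points $r=(\tau_t-\tau_i)/T$, $i\le t\le j$, define

$$y(r)=\frac{x_t-x_i}\rho,\qquad p(r)=P(y(r)),\qquad W(r)=\frac1\rho\sum_{k=i}^{t-1}\gamma_kw_k.$$

Extend all three to $[0,1]$ by linear interpolation. Let $\bar y(r)$ be the value of $y$ at the last grid point not exceeding $r$. Then

$$U(r):=\int_0^r\nabla P(\bar y)=W(r)-y(r).$$

In these variables, (3.4) and (3.5) hold with a constant $\tilde K\le K/\sqrt M$, which tends to zero. In particular, $W$ is $\alpha$-Hölder with constant $3\tilde K$, and both $y-\bar y$ and $p-P(\bar y)$ tend to zero uniformly.

Write $\Delta$ for the increment over a subinterval of $[0,1]$ of length $\delta$. If its endpoints are grid points, maximality gives $\Delta p+\|\Delta y\|^2/(2\delta)\le\delta^\beta$. A general subinterval has at most two partial steps. They contribute at most $2\tilde K\delta^\alpha$ to $\|\Delta y\|$ and $2\tilde K^2\delta^\beta$ to $\Delta p$. Thus, once $\tilde K\le1/2$, every subinterval satisfies

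$$\Delta p+\frac{\|\Delta y\|^2}{4\delta}\le2\delta^\beta.\tag{3.7}$$

We have $p(0)=0$ and $p(1)\ge-1$. Since $f(x_j)-f(x_i)\le MT^\beta$, we also have

$$p(1)+\|y(1)\|^2=\frac{2MT^\beta+f(x_i)-f(x_j)}D\ge1.\tag{3.8}$$

By (3.7), $-3\le p\le2$ and $\|\Delta y\|^2\le28\delta$. Hence $y$ takes values in $\mathcal B$. Pass to a subsequence along which $y_m$ converges uniformly to some $y_\infty$ and Lemma 3 applies to $P_m$.

*Choice of a tangent vector.* Put $e=y_\infty(1)$ and

$$q_m(r)=p_m(r)+2e'y_m(r)-(\|e\|^2+1/2)r.$$

Then $q_m(0)=0$, and (3.8) gives $\liminf_mq_m(1)\ge1/2$. For $0<c<1/4$ and large $m$, let $\sigma_m(c)$ be the first time at which $q_m=c$. These functions increase with $c$. By Helly's theorem, we may assume that they converge pointwise to a nondecreasing function $\sigma$. The points $(y_m,p_m)(\sigma_m(c))$ then converge to

$$\zeta(c)=\Big(y_\infty(\sigma(c)),\ c-2e'y_\infty(\sigma(c))+(\|e\|^2+1/2)\sigma(c)\Big)\in G.$$

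One piece of $G$ contains $\zeta(c)$ for uncountably many $c$. All but countably many of these values are continuity points of $\sigma$ and limits from the right of other such values. Fix one, together with a sequence $c_k\downarrow c$, $c_k>c$, of such values. Write

$$\delta_k=\sigma(c_k)-\sigma(c),\qquad(Y_k,H_k)=\zeta(c_k)-\zeta(c),\qquad\ell_k=\|(Y_k,H_k)\|.$$

These quantities tend to zero, and

$$H_k+2e'Y_k=(\|e\|^2+1/2)\delta_k+c_k-c.\tag{3.9}$$

If $\delta_k=0$, then $Y_k=0$ and (3.7) gives $H_k\le0$, contradicting (3.9). Thus $\delta_k>0$. By (3.9), $\ell_k>0$ and $\delta_k=O(\ell_k)$. After taking a subsequence,

$$(Y_k,H_k)/\ell_k\to(\xi,\eta),\qquad\delta_k/\ell_k\to\omega\in[0,\infty).$$

The unit vector $(\xi,\eta)$ is tangent to the submanifold of the chosen piece at $\zeta(c)$. Let $v_m$ and $\lambda$ be as in (3.1).

*Two evaluations of an integral.* Fix $k$. Let $\Delta$ and $\delta$ now refer to the interval $[\sigma_m(c),\sigma_m(c_k)]$, and consider the integral over this interval

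$$J=\int v_m(\bar y_m)'\nabla P_m(\bar y_m)\,dr=\int v_m(\bar y_m)'\,dU_m.$$

Below, $o(1)$ refers to $m\to\infty$, and $C$ is independent of $k$ and $m$. By (3.7), $p_m$ stays within $|\Delta p_m|+2\delta^\beta$ of its initial value on the interval. So (3.1) yields

$$|J-\eta\delta_k|\le C\delta_k(|H_k|+\delta_k^\beta)+o(1).\tag{3.10}$$

For the second evaluation, replace $\bar y_m$ by $y_m$ inside $v_m$. A grid step of length $\gamma\le1$ contributes an error of at most $2\lambda\tilde K^2\gamma^{2\alpha}$, so the total error is at most $2\lambda\tilde K^2=o(1)$.

We estimate the new integral by dyadic refinement, in the manner of Young's integration theory [You36]. Let $J_l$ be its left Riemann–Stieltjes sum over $2^l$ equal subintervals $I$. The difference $J_l-J_{l-1}$ is a sum of products of an increment of $v_m(y_m)$ over one subinterval and the increment of $U_m=W_m-y_m$ over the next. Therefore

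$$|J_l-J_{l-1}|\le\lambda\sum_I\big(\|\Delta_Iy_m\|^2+\|\Delta_IW_m\|^2\big)\le C\delta\big(2^{-l}|\Delta p_m|+2^{-l\beta}\delta^\beta\big).$$

The last inequality uses the Hölder bound on $W_m$ and (3.7), in which the increments of $p_m$ telescope. These bounds are summable in $l$. Moreover, $J_0\to-\xi'Y_k$ as $m\to\infty$, because $W_m\to0$. Comparing with (3.10), we obtain

$$|\xi'Y_k+\eta\delta_k|\le C\delta_k(|H_k|+\delta_k^\beta).\tag{3.11}$$

*The contradiction.* Divide (3.11) by $\ell_k$ and let $k\to\infty$. This gives $\|\xi\|^2+\eta\omega=0$.

If $\omega=0$, then $\xi=0$ and $|\eta|=1$, and (3.11) is false for large $k$. If $\omega>0$, then

$$\eta+2e'\xi=-\|\xi\|^2/\omega+2e'\xi\le\|e\|^2\omega,$$

whereas (3.9) gives $\eta+2e'\xi\ge(\|e\|^2+1/2)\omega$. Both cases are impossible. ∎

## 4. Stochastic gradient methods on semialgebraic costs.

We now prove the convergence results that match Proposition 1. As in [BeT00], we separate periods of large gradient from the remaining times. The new difficulty lies in the remaining times, where the second-order terms in the usual descent estimate need not be summable.

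**PROPOSITION 3.** *Let $f$ be semialgebraic and satisfy* (1.1), *and let the method* (1.2) *satisfy* (a)–(c). *Then* (GC) *holds in each of the following cases:*

(i) $\sqrt t\,\gamma_t\to0$;

(ii) *$\gamma_t=O(t^{-a})$ and* (1.5) *holds with $\theta_t=O(t^{-b})$, where $a>0$, $b\ge0$, and $a+b>1/2$.*

*Remarks.* (a) The stepsizes need not be monotone, and $f$ need not be bounded below.

(b) Case (i) includes $\gamma_t=1/\sqrt{t\log(t+1)}$, which is not square summable. Case (ii) includes $s_t=-\nabla f(x_t)$ with any $a>0$.

*Proof of Proposition 3.* In case (i), put $a=1/2$. In case (ii), we may assume $a\le1/2$, since otherwise case (i) applies. Write

$$g_t=\|\nabla f(x_t)\|,\qquad Q(i,j)=\sum_{t=i}^{j-1}\gamma_tg_t^2.$$

Let $h=\min\{1,c_1/(128Lc_2^2)\}$ and $c_3=c_1h/32$. Let $i^+$ be the first $t$ with $\tau_t-\tau_i\ge h$. For large $i$, we have $\tau_{i^+}-\tau_i\le2h$. In pathwise statements, constants and the meaning of "large" may depend on the sample path.

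**LEMMA 4.** *With probability 1, for every $\delta>0$, all large $i$ with $g_i\ge\delta$, and all $i\le t\le i^+$,*

$$\|x_t-x_i\|\le5c_2hg_i,\qquad g_i/2\le g_t\le2g_i,$$

$$f(x_t)\le f(x_i)+o(1)g_i^2,\qquad f(x_{i^+})\le f(x_i)-c_3g_i^2,$$

*where $o(1)\to0$ as $i\to\infty$, uniformly in $t$.*

*Proof.* Let

$$N_i=\frac1{1+g_i}\max_{i<t\le i^+}\Big\|\sum_{k=i}^{t-1}\gamma_kw_k\mathbf 1_{\{g_k\le2g_i\}}\Big\|.$$

The Burkholder and Minkowski inequalities give $E[N_i^q]\le C_q(\sum_{i\le k<i^+}\gamma_k^2)^{q/2}=O(i^{-aq/2})$. Taking $q>2/a$ shows that $N_i\to0$ with probability 1.

Put $\epsilon_i=(1+1/\delta)N_i$, $\Delta=\tau_t-\tau_i$, and $\eta=5Lc_2h\le1/2$. Suppose that $\|\nabla f(x_k)-\nabla f(x_i)\|\le\eta g_i$ for $i\le k<t$. For large $i$,

$$\|x_t-x_i\|\le(2c_2\Delta+\epsilon_i)g_i\le5c_2hg_i.$$

By (1.1), the supposed inequality then holds at $k=t$. Induction proves the first two assertions.

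For $i\le k<i^+$ we now have

$$\nabla f(x_i)'s_k\le-(c_1/4-2c_2\eta)g_i^2\le-c_1g_i^2/8.$$

The quadratic upper bound implied by (1.1) gives

$$f(x_t)-f(x_i)\le\Big(-\frac{c_1\Delta}8+\epsilon_i+4Lc_2^2\Delta^2+L\epsilon_i^2\Big)g_i^2\le\Big(-\frac{c_1\Delta}{16}+o(1)\Big)g_i^2.$$

This proves the other two assertions. ∎

Let $\sigma_1$ be the first time with $g_t>1$, and let $\sigma_{k+1}$ be the first such time $t\ge\sigma_k^+$, as long as these exist. Call $\{\sigma_k,\dots,\sigma_k^+-1\}$ a *burst*, and call all times outside bursts *quiet*. At quiet times $g_t\le1$. The indicator $\chi_t$ that $t$ is quiet is $\mathcal F_t$-measurable.

Let $\mathcal T$ consist of the quiet times and the $\sigma_k$. For $i<j$ in $\mathcal T$, the set $\{i,\dots,j-1\}$ splits into whole bursts and runs of quiet times. The number of runs exceeds the number of bursts by at most one.

**LEMMA 5.** *With probability 1, the following hold. For every $\epsilon>0$, all large $j$, and all $i<j$,*

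$$\Big\|\sum_{t=i}^{j-1}\gamma_t\chi_tw_t\Big\|\le j^\epsilon\Big(\sum_{t=i}^{j-1}\gamma_t^2\Big)^{1/2}.\tag{4.1}$$

*In particular, $\chi_t\|w_t\|\le(t+1)^\epsilon$ for large $t$. If $i$ is large and $i,\dots,j-1$ are quiet, then*

$$f(x_j)\le f(x_i)-\frac{c_1}2Q(i,j)+L\sum_{t=i}^{j-1}\gamma_t^2\|w_t\|^2+i^{-a/4}.\tag{4.2}$$

*Proof.* By the same moment inequalities as before, (4.1) fails for a given pair with probability at most $C_qj^{-\epsilon q}$. For large $q$ this is summable over all pairs. Apply the Borel–Cantelli lemma for each rational $\epsilon$.

Let $X_t=\gamma_t\chi_t\nabla f(x_t)'w_t$ and $V_t=X_t^2+E[X_t^2\mid\mathcal F_t]$. Since $e^{x-x^2/2}\le1+x+x^2/2$, the process

$$\exp\Big(\lambda\sum_{t=i}^{j-1}X_t-\frac{\lambda^2}2\sum_{t=i}^{j-1}V_t\Big),\qquad j\ge i,$$

is a supermartingale; this device is from [BTo08]. Take $\lambda=i^{a/2}$. The probability that the process ever exceeds $i^2$ is at most $i^{-2}$, so this happens for only finitely many $i$.

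By (4.1) with $\epsilon=a/8$, we have $V_t\le Ct^{-3a/4}\gamma_tg_t^2$ for large $t$. Hence, for large $i$ and all $j>i$,

$$\sum_{t=i}^{j-1}X_t\le Ci^{-a/4}Q(i,j)+2i^{-a/2}\log i.$$

At a quiet time, (1.1) and (1.3) give

$$f(x_{t+1})\le f(x_t)-c_1\gamma_tg_t^2+X_t+L\gamma_t^2(c_2^2g_t^2+\|w_t\|^2).$$

Summation proves (4.2). ∎

From now on we work on a sample path where Lemmas 4 and 5 hold.

**LEMMA 6.** *If $f(x_t)$ has a limit in $[-\infty,\infty)$ along $\mathcal T$, then one of the alternatives in* (GC) *holds.*

*Proof.* Suppose the limit is finite. Each late burst lowers the cost by at least $c_3$ between two members of $\mathcal T$. So there are finitely many bursts, and the whole sequence $f(x_t)$ converges. For any $\delta>0$, Lemma 4 then excludes infinitely many times with $g_i\ge\delta$.

Suppose the limit is $-\infty$, and let $t$ lie in a late burst starting at $\sigma_k$. If $\sigma_k-1$ is quiet, then (1.1) and Lemma 5 give $g_{\sigma_k}\le2$, so $f(x_t)\le f(x_{\sigma_k})+o(1)$. Otherwise $\sigma_k=\sigma_{k-1}^+$ and $g_{\sigma_k}\le2g_{\sigma_{k-1}}$, so

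$$f(x_t)\le f(x_{\sigma_{k-1}})-(c_3-o(1))g_{\sigma_{k-1}}^2\le f(x_{\sigma_{k-1}}).$$

Thus the whole sequence tends to $-\infty$. ∎

It remains to verify the hypothesis of Lemma 6.

*Case* (i). We show that the iterates cannot travel far enough to reach a slope gentle enough to climb.

The martingale $\sum_t\gamma_t^2\chi_t(\|w_t\|^2-E[\|w_t\|^2\mid\mathcal F_t])$ is bounded in $L^2$, so we may assume it converges. The last two terms of (4.2) are then at most $4LA_2\sum_{t=i}^{j-1}\gamma_t^2+o(1)$, uniformly in $j$.

A late burst starting at $\sigma$ contributes at most $8hg_\sigma^2$ to $Q$ and lowers the cost by at least $c_3g_\sigma^2$. Half of this decrease absorbs the $o(1)$ term of one quiet run. Consequently there are $c_4,c_5>0$ such that, for large $i<j$ in $\mathcal T$,

$$f(x_j)\le f(x_i)-c_4Q(i,j)+c_5\sum_{t=i}^{j-1}\gamma_t^2+o(1),\tag{4.3}$$

where $o(1)\to0$ as $i\to\infty$, uniformly in $j$.

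Fix a large $t_0\in\mathcal T$. For $j\in\mathcal T$ with $j\ge t_0$, let

$$F_j=\max\{f(x_i):i\in\mathcal T,\ t_0\le i\le j\},\qquad H_j=1+F_j-f(x_j).$$

For any $t_0\le i<j$, apply (4.3) starting from the last member of $\mathcal T$ not exceeding $i$. Since $\gamma_t^2=O(1/t)$, we get $Q(i,j)\le C(H_j+\log(j/i))$. Using $t^{1/4}\le\sum_{i\le t}i^{-3/4}$, we deduce

$$\sum_{t=t_0}^{j-1}t^{1/4}\gamma_tg_t^2\le\sum_{i<j}i^{-3/4}Q(\max\{i,t_0\},j)\le CH_jj^{1/4}.$$

Also, $\sum_{t<j}t^{-1/4}\gamma_t\le Cj^{1/4}$. The Cauchy–Schwarz inequality gives

$$\sum_{t=t_0}^{j-1}\gamma_tg_t\le Cj^{1/4}\sqrt{H_j}.$$

By Lemma 4, the displacement over a burst is at most $10c_2\sum\gamma_tg_t$, summed over that burst. At quiet times, the directions contribute at most $c_2\sum\gamma_tg_t$ to the displacement, and the noise contributes $O(j^{1/4})$ in total by (4.1). Therefore

$$(1+\|x_j\|)^2\le CH_j\sqrt j,\qquad j\in\mathcal T,\ j\ge t_0.\tag{4.4}$$

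Fix positive numbers $\epsilon,\ell,H$. Call a pair $i<j$ in $\mathcal T$ a *crossing* if there is an interval $[v,v+\ell]$, disjoint from $Z_\epsilon$, such that $f(x_i)<v$, $f(x_j)>v+\ell$, and

$$f(x_t)\in[v,v+\ell],\qquad H_t\le H\qquad\text{for all }t\in\mathcal T\text{ with }i<t<j.$$

We claim that no crossing has large $i$. Let $\bar i$ be the successor of $i$ in $\mathcal T$. By (4.3), $f(x_{\bar i})\le v+o(1)$. If $\bar i\le t<j$ and $t$ is quiet, then (4.4) and the definition of $Z_\epsilon$ give $g_t^2\ge\epsilon^2/(CH\sqrt t)$. If $t$ lies in a burst, then $g_t\ge1/2$. Since $\sqrt t\,\gamma_t\to0$, in both cases $c_4g_t^2\ge c_5\gamma_t$ when $i$ is large. Now (4.3) gives $f(x_j)\le v+o(1)$, a contradiction.

Suppose $F_j\to\infty$. The set $Z_1$ is bounded by Lemma 2. For large $v$, let $j$ be the first time in $\mathcal T$ after $t_0$ with cost above $v+1$, and let $i$ be the last earlier time in $\mathcal T$ with cost below $v$. This is a crossing with $\epsilon=\ell=1$ and $H=2$, and $i\to\infty$ as $v\to\infty$. So $F_j$ must be bounded.

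Finally, suppose the lower and upper limits of $f(x_t)$ along $\mathcal T$ differ. By Lemma 2, for small $\epsilon$ there is an interval $[v,v+\ell]$ strictly between them that misses $Z_\epsilon$. It produces arbitrarily late crossings with $H=1+\sup_jF_j-v$. Hence the limit exists, and Lemma 6 applies.

*Case* (ii). We apply Proposition 2 to quiet runs, with the errors $\hat w_t=w_t+s_t+\nabla f(x_t)$. Set

$$\mu=\tfrac12\min\{a/2,\ a+b-1/2\},\qquad\epsilon=\mu/8,\qquad\beta=\mu/2,\qquad\alpha=(1+\beta)/2.$$

Note that $0<\mu\le1/8$ and $a\ge4\mu$. Let $N$ be large, let $N\le i<j\le2N$, and suppose that $i,\dots,j-1$ are quiet. We claim that

$$f(x_j)-f(x_i)\le CN^{-\mu/2}.\tag{4.5}$$

We may assume that the left side is nonnegative. Lemma 5 then gives $Q(i,j)\le CN^{1-2a+2\epsilon}$.

Consider consecutive steps of this run whose stepsizes sum to $\delta$. By (4.1), (1.5), and the Cauchy–Schwarz inequality,

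$$\Big\|\sum\gamma_t\hat w_t\Big\|\le CN^{\epsilon-a/2}\sqrt\delta+CN^{-b}\sqrt{\delta\,Q(i,j)}\le N^{-\mu}\sqrt\delta.$$

Since $\|\hat w_t\|\le N^{2\epsilon}$, the same norm is at most $N^{2\epsilon}\delta$. The geometric mean of these two bounds, with weights $1-\beta$ and $\beta$, yields (3.4) with $K=N^{-\mu/2}$.

For a single quiet step and large $N$,

$$\|x_{t+1}-x_t\|\le N^{2\epsilon}\gamma_t,\qquad|f(x_{t+1})-f(x_t)|\le2N^{2\epsilon}\gamma_t.$$

As $\gamma_t\le CN^{-4\mu}$, these imply (3.5) with the same $K$. Since $\tau_j-\tau_i\le N$, Proposition 2 bounds the increase in cost by $CN^{-\mu}N^\beta$. This proves (4.5).

Cut an arbitrary quiet run starting at $i$ at the times $2i,4i,\dots$. By (4.5), it raises the cost by at most $Ci^{-\mu/2}$. Every late burst lowers the cost by at least $c_3$, which outweighs the increase in one run. Thus

$$f(x_j)\le f(x_i)+Ci^{-\mu/2}\qquad\text{for all large }i<j\text{ in }\mathcal T.$$

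Taking the upper limit in $j$ and then the lower limit in $i$ shows that $f(x_t)$ has a limit in $[-\infty,\infty)$ along $\mathcal T$. Lemma 6 completes the proof. ∎

## 5. The example revisited.

Say that a stepsize sequence satisfying (a) *guarantees* (GC) if (GC) holds in every dimension, for every semialgebraic $f$ satisfying (1.1), and for all directions and noise satisfying (b) and (c). The example and the convergence results combine as follows.

**PROPOSITION 4.** (i) *A nonincreasing stepsize sequence satisfying* (a) *guarantees* (GC) *if and only if $\sqrt t\,\gamma_t\to0$.*

(ii) *Let $\gamma_t=\gamma t^{-a}$ and $\theta_t=\theta t^{-b}$, where $\gamma,\theta>0$, $0<a\le1$, and $b\ge0$. If the directions are also required to satisfy* (1.5), *then* (GC) *is guaranteed if and only if $a+b>1/2$.*

*Proof.* Sufficiency is Proposition 3. For necessity, apply Proposition 1 with scaling bound $1/2$ in (i) and $\min\{\theta_t,1/2\}$ in (ii). The cost (2.1) is nonnegative and its gradient does not tend to zero along the iterates, so both alternatives in (GC) fail. ∎

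When $\gamma_t=O(t^{-a})$ for some $a>0$, the cost in the example does not converge either. Indeed, Lemma 4 with $\delta=\kappa/7$ shows that it falls by a fixed amount infinitely often.

The example also shows how sensitive the randomized incremental method is to scaling. Take $\gamma_t=t^{-1/4}$ and $\kappa=1$ in (2.1)–(2.2). With $D_t=I$, the cost converges and the gradient tends to zero with probability 1. The same is true for every scaling determined by the past with $\|D_t-I\|\le\min\{1/2,t^{-b}\}$, if $b>1/4$. For every $b\in[0,1/4)$, there is a diagonal scaling obeying this bound for which both conclusions fail with probability 1.

The sufficiency results use semialgebraicity, the bound $\|s_t\|\le c_2\|\nabla f(x_t)\|$, and noise moments of all orders, none of which is needed in [BeT00]. We have not determined how many moments suffice, or what happens to the unscaled method when the stepsize decays more slowly than every power of $t$.
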